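# Batch-normalized ResNets Keep Data Separable up to a Depth Quadratic in the Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skip-connections and batch-normalization (BN) are thought to protect class information in deep random networks. Furusho and Ikeda (2019) supported this view with a one-block recurrence, from which they obtained that a small angle shrinks no faster than $1/L$ through $L$ blocks. We analyze the whole ReLU network at finite width $D$, with the actual mini-batch statistics. For every data set, we improve the angle bound to $L^{-1/4}$ and show that the ratio of the between-class variance to the total variance decays no faster than $L^{-1/2}$. We also show that a linear margin of order $\sqrt D$ at the input yields an accurate linear classifier at every depth $L=o(D^2)$. For weakly correlated inputs of nearly equal length, we find the exact dynamics: the angles approach $\arccos(1/\pi)$ instead of zero, and the sharp decay exponent of the ratio is $(\pi-2)/(2\pi-2)\approx0.267$.

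**Keywords:** Deep learning, ResNet, Batch-normalization, Finite width, Data separability

## 1. Introduction

Very deep networks become trainable when skip-connections (He et al., 2016) are combined with BN (Ioffe and Szegedy, 2015). One explanation concerns the features at initialization. In an infinitely wide ReLU multilayer perceptron (MLP), the angle between two inputs decays like $1/L$ (Hayou et al., 2019). Finite-width forms of this collapse were studied by Jakub and Nica (2024) and Matzberger and Prochno (2026). Furusho and Ikeda (2019) argued that the skip-connection and BN slow the collapse and so keep the classes apart. Their calculation, however, iterates a one-block expectation, averages the BN statistics over the weights, and gives no bound on class separation at the last block.

Other analyses of BN leave this question open. Yang et al. (2019) treat feedforward networks of infinite width. The finite-width theorems of Daneshmand et al. (2020, 2021) concern linear activations, and their extension by Joudaki et al. (2023) assumes geometric ergodicity. Nachum et al. (2024) study ReLU with centering but without rescaling. For ResNets with BN, De and Smith (2020) computed the growth of the variance, and Labatie (2019) obtained a power law for the sensitivity to input noise. Balduzzi et al. (2017) found an $L^{-1/2}$ decay of gradient correlations under an assumption on the activation patterns. To our knowledge, no earlier result guarantees separability for this architecture at depths far beyond the width.

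In this work, we prove such a guarantee for arbitrary data and batch sizes. The main tool is a linear readout, updated at each block so that its output is a martingale. We then determine the exact angle recurrence and the sharp exponent for a class of data that includes large whitened batches of equal-length inputs.

## 2. Preliminaries

### 2.1. Problem settings

The mini-batch consists of inputs $x(n)\in\mathbb R^D$ with labels $y(n)\in\{-1,+1\}$, $n=1,\dots,N$. The class proportions are $p_+,p_->0$. We write $\langle\cdot\rangle$ for the average over the batch, $\langle\!\langle\cdot\rangle\!\rangle$ for the average over all ordered pairs, and $\mathbb E$ for the expectation over the weights. The inputs are normalized by
$$\langle x\rangle=0,\qquad \langle\|x\|^2\rangle=D .$$
The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript marks any further dependence.

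### 2.2. Neural networks

Let $h^0=x$ and $\phi(u)=\max\{0,u\}$. The ResNet with BN is
$$h^{l+1}=h^l+W^{l,2}\phi\big(\mathrm{BN}(W^{l,1}h^l)\big),\qquad 
\mathrm{BN}(u)_i=\frac{u_i-\langle u_i\rangle}{\sqrt{\langle(u_i-\langle u_i\rangle)^2\rangle}} .\tag{1}$$
The matrices are $D\times D$, with independent entries $W^{l,1}_{ij}\sim\mathcal N(0,2/D)$ and $W^{l,2}_{ij}\sim\mathcal N(0,1/D)$. This is the model of Furusho and Ikeda (2019). The plain ResNet omits BN, and the MLP is $h^{l+1}=\phi(W^{l,1}h^l)$. We put
$$z^l=h^l-\langle h^l\rangle,\qquad \Sigma_l=\langle z^l(z^l)^T\rangle,\qquad \tau_l=\operatorname{tr}\Sigma_l/D .$$
By induction, $\Sigma_l\ne0$ almost surely, so (1) is well defined.

### 2.3. Classification error and the feature vectors

Let $m^l_\pm$ and $S^l_\pm$ be the class means and class covariances of $h^l$. For $v\in\mathbb R^D$, define the between-class and within-class distances
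$$d_B^l(v)=v^T(m^l_+-m^l_-),\qquad d_W^l(v)=\sqrt{v^TS^l_+v}+\sqrt{v^TS^l_-v}.$$

**Theorem 1** (Devroye et al., 1996, Theorem 4.4). *If $d_B^l(v)>0$, the infimum over $b$ of the error of the classifier $v^Th^l+b$ is at most $[1+(d_B^l(v)/d_W^l(v))^2]^{-1}$.*

We also use a distance ratio that involves no direction:
$$R_l=\frac{\mathbb E\|\Delta_l\|^2}{\mathbb E\operatorname{tr}\Sigma_l},\qquad \Delta_l=\frac{m^l_+-m^l_-}{2}.$$
For balanced classes, $R_l/(1-R_l)$ is the expected between-class variance divided by the expected within-class variance.

### 2.4. Signal propagation

As in Furusho and Ikeda (2019), let
$$q^l(n,m)=\mathbb E[h^l(n)^Th^l(m)],\qquad \cos\angle^l(n,m)=\frac{q^l(n,m)}{\sqrt{q^l(n,n)q^l(m,m)}} .$$
Put $\psi(\theta)=\{\sin\theta+(\pi-\theta)\cos\theta\}/\pi$. For a standard Gaussian vector $w$, Cho and Saul (2009) showed that
$$\mathbb E[\phi(w^Tx)\phi(w^Tx')]=\tfrac12\|x\|\|x'\|\,\psi(\angle(x,x')).\tag{2}$$
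The recurrences of Furusho and Ikeda are
$$\cos\theta_{l+1}=\chi_l\,\psi(\theta_l)+(1-\chi_l)\cos\theta_l ,\tag{3}$$
with $\chi_l=1$ for the MLP, $1/2$ for the ResNet, and $1/(l+3)$ for the ResNet with BN. In the last case, they deduce $\theta_L\gtrapprox2\theta_0/(L+2)$ for small $\theta_0$.

## 3. Main results

Except for Proposition 8, all results concern the network (1). The proofs are in the appendices.

### 3.1. Signal propagation for arbitrary data

The first theorem bounds the whole Gram matrix from below.

**Theorem 2** *If $\log^3(L+3)\le cD$, then for every mini-batch,*
$$\big(q^L(n,m)\big)_{n,m}\ \succeq\ c\sqrt{L+1}\ \big(x(n)^Tx(m)\big)_{n,m}\tag{4}$$
*in the positive semidefinite order.*

**Corollary 3** *Under the same condition,*
$$R_L\ge c\,(L+1)^{-1/2}R_0 .$$
*Moreover, suppose the inputs are nonzero and let $\delta\in(0,1)$. For all but $\delta N$ indices $n$, and for every $m$,*
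$$\sin\angle^L(n,m)\ \ge\ c\sqrt\delta\,\frac{\|x(n)\|}{\sqrt D}\,(L+1)^{-1/4}\,\sin\angle(x(n),x(m)).\tag{5}$$

**Remark 4** Inequality (5) replaces the earlier factor $L^{-1}$ by $L^{-1/4}$. It needs no small-angle approximation, and it allows depths up to $\exp(cD^{1/3})$.

### 3.2. Exact signal propagation for spread data

The exact dynamics can be found under an approximate orthogonality condition, similar to that of Fan and Wang (2020).

**Definition 5** *Let $\ell=\log(ND(L+3))$. The batch is $\varepsilon$-spread for depth $L$ if $\ell^5/\sqrt D\le\varepsilon\le c_0/\ell$ and, for all $n$,*
$$\Big|\frac{\|x(n)\|^2}{D}-1\Big|\le\varepsilon,\qquad \frac1N\sum_{m=1}^N\Big(\frac{x(n)^Tx(m)}{D}\Big)^2\le\varepsilon^2 .$$
*Here $c_0$ is a small absolute constant fixed in Appendix B.*

Individual pairs may have any angle. For whitened inputs of equal length, the last average equals $1/D$. Define
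$$\nu_*=\frac{\pi-1}{2\pi},\qquad \beta=1-\frac1{4\nu_*}=\frac{\pi-2}{2(\pi-1)}=0.2665\ldots$$

**Theorem 6** *Let the batch be $\varepsilon$-spread for depth $L$.*

*(i) For a pair $n,m$, put $\hat c_0=\cos\angle(x(n),x(m))$ and*
$$\hat c_{l+1}=\frac{1}{l+3}\,\psi(\arccos\rho_l)+\frac{l+2}{l+3}\,\hat c_l,\qquad 
\rho_l=\frac{(l+2)\hat c_l-l/\pi}{l+2-l/\pi}.\tag{6}$$
*With probability at least $1-D^{-4}$, for all $\delta\in(0,1]$, all pairs with $\hat c_0\le1-\delta$, and all $l\le L$,*
$$\big|\cos\angle(h^l(n),h^l(m))-\hat c_l\big|\le C_\delta\,\varepsilon .$$
*If $\hat c_0<1$, then $l^\beta(\hat c_l-1/\pi)$ converges to a finite limit with the sign of $\hat c_0$.*

*(ii) If the classes are balanced, then*
$$R_L=P_LR_0+O(\varepsilon^2),\qquad P_L=\prod_{l=1}^L\Big(1-\frac{\beta}{l+1/\nu_*}\Big)\asymp(L+1)^{-\beta}.\tag{7}$$

**Remark 7** Recurrence (6) differs from (3) in one place: $\psi$ is evaluated at the angle between the *centered* features. In the derivation of (3), the BN mean is set to zero by averaging over the weights. For fixed weights this mean is not small, as De and Smith (2020) observed. The correction changes the limit, since (3) sends the angles to $0$ and (6) sends them to $\arccos(1/\pi)\approx71.4^\circ$. The constants $1/\pi$ and $1-\beta$ also occur in the large-batch theory of feedforward networks with BN (Yang et al., 2019).

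For comparison, we record what happens without BN. The next statement follows from angle asymptotics of a known type (Hayou et al., 2019; Matzberger and Prochno, 2026), and we do not claim it as new.

**Proposition 8** *Let the classes be balanced, and let the inputs have equal lengths and pairwise angles at least $\delta>0$. Compute $R_L$ from the infinite-width recurrence (3) of the MLP or the plain ResNet. Then $R_L=1/(N-1)+O_\delta(1/L)$.*

Table 1: Dynamics for input angle $\theta$, under the hypotheses stated above.

| Model | Angle at depth $L$ | Distance ratio $R_L$ |
|---|---|---|
| MLP, ResNet (infinite width) | $\asymp L^{-1}$ | $1/(N-1)+O(L^{-1})$ |
| BN (Furusho and Ikeda) | $\gtrapprox 2\theta/(L+2)$ | no bound |
| BN, arbitrary data | sine $\gtrsim L^{-1/4}\sin\theta$ | $\gtrsim L^{-1/2}R_0$ |
| BN, spread data | $\arccos(1/\pi)+O(L^{-\beta}+\varepsilon)$ | $\Theta(L^{-\beta})R_0+O(\varepsilon^2)$ |

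### 3.3. Classification at the last block

A bound on the expected Gram matrix does not by itself give a classifier, because one network has only $D$ features and $N$ may be much larger. The next theorem shows that every linear function of the input can be recovered from those features.

**Theorem 9** *Let $\kappa=1/2$, with no condition on $N$, $D$, $L$ or the data. Alternatively, let $\kappa=\beta$ and let the batch be $\varepsilon$-spread for depth $L$. For every $v_0\in\mathbb R^D$ there is a vector $v$, depending on the weights and the batch, such that*
$$\mathbb E\Big[\big\langle(v^Tz^L-v_0^Tx)^2\big\rangle+\tau_L\|v\|^2\Big]\le C\,(L+1)^{\kappa}\,\|v_0\|^2 .\tag{8}$$

**Corollary 10** *Let $\kappa$ and $v$ be as in Theorem 9, with $\|v_0\|=1$. For any $b_0\in\mathbb R$ and $\gamma>0$, the bias $b=b_0-v^T\langle h^L\rangle$ satisfies*
$$\mathbb E\big\langle 1[y(v^Th^L+b)\le0]\big\rangle\le\big\langle1[y(v_0^Tx+b_0)<\gamma]\big\rangle+\frac{C(L+1)^\kappa}{\gamma^2}.\tag{9}$$
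*Moreover, let $\delta\in(0,1)$ and $\xi=C(L+1)^{\kappa/2}/\sqrt{\delta p_+p_-}$. If $d_B^0(v_0)>\xi$, then with probability at least $1-\delta$, the ratio in Theorem 1 satisfies*
$$\frac{d_B^L(v)}{d_W^L(v)}\ge\frac{d_B^0(v_0)-\xi}{d_W^0(v_0)+\xi}.$$

The inputs have root-mean-square length $\sqrt D$, so a constant relative margin means $\gamma\asymp\sqrt D$. The additional error in (9) then vanishes whenever $L=o(D^2)$. For spread data, it vanishes whenever $L=o((\gamma^2)^{1/\beta})$, where $1/\beta\approx3.75$.

The exponent $\beta$ is sharp. To state this, define the ridge risk for $\lambda\ge1$ by
$$\mathcal E_l=\min_v\big\{\langle(y-v^Tz^l)^2\rangle+\lambda\tau_l\|v\|^2\big\}\in[0,1].$$

**Corollary 11** *For balanced classes that are $\varepsilon$-spread for depth $L$,*
$$1-\frac C\lambda\Big(\frac{\|\Delta_0\|^2}{(L+1)^\beta}+\varepsilon^2D\Big)\ \le\ \mathbb E\,\mathcal E_L\ \le\ C(L+1)^\beta\,\mathcal E_0 .\tag{10}$$

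**Remark 12** Take the $4(D-1)$ inputs
$$x=yD^{1/4}e_1\pm(D-\sqrt D)^{1/2}e_j,\qquad y=\pm1,\quad 2\le j\le D .$$
Their lengths are $\sqrt D$, and the averages in Definition 5 are at most $2/D$. For large $D$ and $L\le D^4$, they are therefore spread with $\varepsilon=\ell^5/\sqrt D$. Also $\|\Delta_0\|^2=\sqrt D$ and $\mathcal E_0\le\lambda/\sqrt D$.

Put $\lambda=\log^{11}D$ and $L_*=(\sqrt D/\lambda)^{1/\beta}$. By (10), the expected risk tends to $0$ if $L/L_*\to0$, and to $1$ if $L/L_*\to\infty$. Hence (8) fails for every $\kappa<\beta$.

## 4. Conclusion

We proved that a random ResNet with BN keeps classes separable at finite width, for any data and any batch size. Its distance ratio decays no faster than $L^{-1/2}$, whereas on large batches the infinite-width networks without BN lose it at least as fast as $L^{-1}$. On spread data, the angle follows the corrected recurrence (6), and the exact exponent is $\beta$.

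Some questions remain. For arbitrary data, we have shown only that the best exponent lies in $[\beta,1/2]$. The converse in (10) concerns regularized classifiers. Errors are measured on the distribution that supplies the BN statistics, the constants are not optimized, and training of the hidden layers is not analyzed.

## Appendix A. Proof of the bounds for arbitrary data (Theorem 2, and Theorem 9 with $\kappa=1/2$)

This appendix does not use the finiteness of the batch. In particular, Theorem 9 with $\kappa=1/2$ also holds when $\langle\cdot\rangle$ is a population average.

Let $\mathbb E_l$ be the conditional expectation given the first $l$ blocks. BN is scale invariant, so we may take the rows $w_k$ of $W^{l,1}$ to be standard Gaussian. Write $W=W^{l,2}$ and
$$s_k^2=w_k^T\Sigma_lw_k,\qquad u_k=\frac{w_k^Tz^l}{s_k},\qquad a_k=\phi(u_k)-\langle\phi(u_k)\rangle .$$
Then $z^{l+1}=z^l+Wa$.

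The map $w_k\mapsto-w_k$ fixes $s_k$ and changes the sign of $u_k$. Since $\phi(u)=(u+|u|)/2$, the odd part of both $\phi(u_k)$ and $a_k$, as functions of $w_k$, is $u_k/2$. Since $\langle u_k^2\rangle=1$, the same symmetry gives
$$\langle a_k^2\rangle\le\langle\phi(u_k)^2\rangle\le1,\qquad \mathbb E_l\langle\phi(u_k)^2\rangle=\tfrac12 .\tag{11}$$
The Gaussian fourth-moment formula gives
$$\mathbb E_l[s_k^2(w_k^Tv)^2]=D\tau_l\|v\|^2+2v^T\Sigma_lv\le3D\tau_l\|v\|^2 .\tag{12}$$

### A.1. Growth of the variance

**Lemma 13** *Let $t=1+l/2$ and $\delta\in(0,1]$. Then $\Pr[\tau_l>(1+\delta)t]\le e^{-D\delta^2/40}$ and $\mathbb E\tau_l^4\le Ct^4$.*

**Proof** Let $g$ be a centered Gaussian function on the batch, with $\mathbb E\langle g^2\rangle=\vartheta\le1$. Let $0<\lambda<1/2$ and $\lambda'=\lambda/(1-2\lambda)$. Diagonalize the covariance of $g$, with eigenvalues $\mu_j\le1$. For a fixed function $f$ with coordinates $f_j$,
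$$\mathbb Ee^{\lambda\langle(f+g)^2\rangle}=\prod_j\frac{\exp\{\lambda f_j^2/(1-2\lambda\mu_j)\}}{\sqrt{1-2\lambda\mu_j}}\le e^{\lambda'(\langle f^2\rangle+\vartheta)} .$$
Given $a$, the coordinates of $Wa$ are independent functions of this kind, with $\vartheta=D^{-1}\sum_k\langle a_k^2\rangle$. Hoeffding's lemma and (11) therefore give
$$\mathbb E_le^{\lambda D\tau_{l+1}}\le\exp\{D(\lambda'\tau_l+\lambda'/2+\lambda'^2/8)\}.$$

Iterate this from $\lambda=\delta/(20t)$. After $j\le l$ steps, the parameter is $\lambda/(1-2j\lambda)\le\Lambda:=\lambda(1+\delta/4)$. Since $\tau_0=1$,
$$\mathbb Ee^{\lambda D\tau_l}\le e^{D(\Lambda t+l\Lambda^2/8)}\le e^{D\lambda t(1+\delta/2)} .$$
Markov's inequality gives the tail bound. For $\delta=1$, Jensen's inequality gives $\mathbb Ee^{\tau_l/(20t)}\le e^{3/40}$, and the moment bound follows. ∎

### A.2. The martingale readout

At each block, we give up a small fraction of the current output and estimate that fraction again from the residual branch. The estimate is a random-feature average in the style of Rahimi and Recht (2008). The view of a deep random network as a linear map plus noise appears, at fixed depth, in Schröder et al. (2023). Here the coefficients cancel the BN denominators exactly, which makes the estimate unbiased for every batch.

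**Lemma 14** *Let $\nu\in[1/3,1/2]$, $p=1/(4\nu)$ and $t_l=1+\nu l$. Let $\delta\in(0,1]$, and assume $\log t_L\le\min\{1/\delta,D\}$. Put $T=\min\{l:\tau_l>(1+\delta)t_l\}$. For every unit vector $v_0$, there are adapted vectors $v_l$ such that $g_l=v_l^Tz^l$ is a martingale and, for $l\le L$,*
$$\mathbb E[\|v_l\|^2;T\ge l]\le Ct_l^{-p},\qquad 
\mathbb E[\langle(g_l-g_0)^2\rangle;T\ge l]\le Ct_l^{1-p},\qquad 
\mathbb E\|v_l\|^4\le Ct_l^{C}.$$

**Proof** For $l\ge T$, set $v_{l+1}=v_l$. These steps preserve the martingale property because $z^l$ is a martingale. For $l<T$, put $\alpha=\alpha_l=1/(4t_l)$ and
$$v_{l+1}=(1-\alpha)v_l+Wb,\qquad b_k=\frac{2\alpha}{D}\,s_k\,w_k^Tv_l .\tag{13}$$
Write $V_l=\|v_l\|^2$. In the one-step estimates below, $l<T$, so $\tau_l\le(1+\delta)t_l\le2t_l$.

*Mean.* Since $b_k$ is odd in $w_k$,
$$\mathbb E_l[b^Ta]=\sum_k\mathbb E_l[b_ku_k/2]=\alpha\,\mathbb E_l[(w_1^Tv_l)(w_1^Tz^l)]=\alpha g_l .$$
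Expanding (13) gives
$$g_{l+1}-g_l=\big[b^Ta-\alpha g_l\big]+\big[(1-\alpha)v_l^TWa+b^TW^Tz^l\big]+\big[b^T(W^TW-I)a\big].\tag{14}$$
The matrix $W$ is independent of $(a,b)$ and of the past, and $\mathbb EW^TW=I$. Thus each bracket has mean zero. The brackets are also orthogonal, being respectively constant, linear and centered quadratic in $W$.

*Variance.* By (12),
$$\mathbb E_l\|b\|^2=4\alpha^2\big(\tau_lV_l+2\langle g_l^2\rangle/D\big)\le12\alpha^2\tau_lV_l .\tag{15}$$
We bound the mean square of each bracket in (14), using $\langle a_k^2\rangle\le1$.

- The first is a sum of independent centered terms and contributes at most $\mathbb E_l\|b\|^2$.
- The second contributes at most $2V_l+2\tau_l\mathbb E_l\|b\|^2$.
- Given $(a,b)$, the third has variance $(\|a\|^2\|b\|^2+(a^Tb)^2)/D$. It contributes at most $2\mathbb E_l\|b\|^2$.

Hence
$$\mathbb E_l\langle(g_{l+1}-g_l)^2\rangle\le2V_l+(2\tau_l+3)\,12\alpha^2\tau_lV_l\le13V_l .\tag{16}$$

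*Length.* By (15),
$$\mathbb E_lV_{l+1}=(1-\alpha)^2V_l+\mathbb E_l\|b\|^2\le\big(1-(1-\delta)\alpha+\alpha^2\big)V_l+8\alpha^2\langle g_l^2\rangle/D .$$
Let $X_l=\mathbb E[V_l;T\ge l]$ and $Y_l=\mathbb E\langle(g_{l\wedge T}-g_0)^2\rangle$. The martingale property gives $\mathbb E\langle g_{l\wedge T}^2\rangle=\langle g_0^2\rangle+Y_l\le D+Y_l$. Together with (16), this yields
$$Y_l\le13\sum_{j<l}X_j,\qquad X_{l+1}\le\big(1-(1-\delta)\alpha_l+\alpha_l^2\big)X_l+8\alpha_l^2(1+Y_l/D).$$

Let $\Pi_l=\prod_{j<l}(1-(1-\delta)\alpha_j+\alpha_j^2)$. We have $\sum_{j<l}\alpha_j=p\log t_l+O(1)$, $\sum_j\alpha_j^2\le C$ and $\delta\log t_L\le1$. Therefore $\Pi_l\asymp t_l^{-p}$.

Put $Z_l=\max_{j\le l}X_j/\Pi_j$. Since $p\le3/4$, we get $Y_l\le CZ_lt_l^{1-p}$, and so
$$Z_{l+1}\le\Big(1+\frac{C}{Dt_l}\Big)Z_l+Ct_l^{p-2}.$$
As $Z_0=1$ and $\log t_L\le D$, it follows that $Z_L\le C$. This proves the first two bounds.

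*Fourth moment.* Given $b$, the vector $Wb$ has law $\mathcal N(0,\|b\|^2I/D)$. Hence
$$\mathbb E_lV_{l+1}^2\le V_l^2+6V_l\,\mathbb E_l\|b\|^2+3\,\mathbb E_l\|b\|^4 .$$
Minkowski's inequality and Gaussian moments give $\mathbb E_l\|b\|^4\le C(\alpha^2\tau_lV_l)^2$. Since $\alpha^2\tau_l\le\alpha/2$, we obtain $\mathbb E_lV_{l+1}^2\le(1+C\alpha_l)V_l^2$. Iterating proves the last bound. ∎

### A.3. Proof of Theorem 9 with $\kappa=1/2$

We may assume $\|v_0\|=1$, so that $\langle g_0^2\rangle\le D$. If $L>D^2$, the choice $v=0$ proves (8).

Otherwise, apply Lemma 14 with $\nu=1/2$ and $\delta=1/\log(L+3)$. Lemma 13 gives
$$\Pr[T\le L]\le L\exp\{-D/(40\log^2(L+3))\}.\tag{17}$$
Take $v=v_L1[T>L]$. On $\{T>L\}$ we have $\tau_L\le2t_L$, so the left side of (8) is at most
$$Ct_L^{1-p}+D\Pr[T\le L].\tag{18}$$
Here $p=1/2$. By (17) and $L\le D^2$, the second term is bounded by an absolute constant. ∎

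### A.4. Proof of Theorem 2

Fix a real function $f$ on the batch, and let $\zeta_l=\langle fz^l\rangle$. Then $\zeta_0=\langle fx\rangle$. We must show that $\mathbb E\|\langle fh^L\rangle\|^2\ge c\sqrt{L+1}\,\|\zeta_0\|^2$, and we may assume $\zeta_0\neq0$.

Apply Lemma 14 with $v_0=\zeta_0/\|\zeta_0\|$, $\nu=1/2$ and $\delta=1/\log(L+3)$. For $l\le L$, Hölder's inequality gives
$$\mathbb E[V_l\tau_l]\le2t_lX_l+(\mathbb EV_l^2)^{1/2}(\mathbb E\tau_l^4)^{1/4}\Pr[T\le L]^{1/4}.$$
The bound (17) holds for every $L$. Under $\log^3(L+3)\le cD$, it is at most $(L+3)^{1-1/(40c)}$. For small $c$, Lemmas 13 and 14 thus give $\mathbb E[V_l\tau_l]\le C\sqrt{t_l}$.

The martingale property gives $\mathbb E[v_l^T\zeta_l]=\|\zeta_0\|$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\|\zeta_l\|^2/\tau_l\big]\ge c\,t_l^{-1/2}\|\zeta_0\|^2 .\tag{19}$$

Next, discard the even part of $\langle f\phi(u_1)\rangle$, and use the Cauchy–Schwarz inequality with (12):
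$$\mathbb E_l\|\langle fh^{l+1}\rangle\|^2-\|\langle fh^l\rangle\|^2
=D\,\mathbb E_l\langle f\phi(u_1)\rangle^2
\ge\frac D4\,\mathbb E_l\frac{(w_1^T\zeta_l)^2}{s_1^2}
\ge\frac{\|\zeta_l\|^2}{12\tau_l}.$$
Summing over $l<L$ and using (19) gives $\mathbb E\|\langle fh^L\rangle\|^2\ge(1+c\sum_{l<L}t_l^{-1/2})\|\zeta_0\|^2$. This proves (4). ∎

## Appendix B. Proof of the exact dynamics (Theorem 6, and Theorem 9 with $\kappa=\beta$)

In this appendix,
$$\nu=\nu_*,\qquad p=\frac1{4\nu}=1-\beta,\qquad t_l=1+\nu l,\qquad \omega_l=\frac{\nu}{t_{l+1}}.$$
Note that $\sum_{l<L}\omega_l\le\ell$. Define
$$G(\rho)=\frac{\psi(\arccos\rho)-1/\pi}{2\nu},\qquad\text{so that}\qquad G'(\rho)=p+\frac{\arcsin\rho}{\pi-1}.$$
We have $G(0)=0$ and $G(1)=1$, and $G(\rho)-p\rho$ is a power series in $\rho^2$ with nonnegative coefficients. Hence
$$p\rho\le G(\rho)\le p\rho+\beta\rho^2\qquad(|\rho|\le1).\tag{20}$$
Extend $G$ continuously by constants outside $[-1,1]$. Then $G$ is nondecreasing and $|G(\rho)|\le|\rho|$. It is $3/2$-Lipschitz on $\mathbb R$ and $0.98$-Lipschitz on $(-\infty,1/2]$.

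We write $\|\cdot\|_r$ for the $L^r$ norm over the weights. Rio (2009, Theorem 2.1) proved that martingale differences $d_j$ satisfy
$$\Big\|\sum_jd_j\Big\|_r^2\le(r-1)\sum_j\|d_j\|_r^2\qquad(r\ge2).\tag{21}$$

Finally, set
$$Q_l(n,m)=h^l(n)^Th^l(m)/D,\qquad F_l(n,m)=\mathbb E_l[\phi(u_1(n))\phi(u_1(m))].$$
A bar over a matrix denotes double centering, that is, subtracting the row and column means and adding back the overall mean. Thus $K_l:=\bar Q_l$ has entries $z^l(n)^Tz^l(m)/D$. Also $\mathbb E_lQ_{l+1}=Q_l+F_l$ and $\mathbb E_lK_{l+1}=K_l+\bar F_l$.

### B.1. One block

**Lemma 15** *Condition on the first $l$ blocks. Put $\hat k=K_l/\tau_l$ and $\sigma_n^2=\hat k(n,n)$. Suppose that $|\sigma_n^2-1|\le\eta$ and $\langle\hat k(n,\cdot)^2\rangle\le\eta^2$ for all $n$, where $0<\eta\le1/16$. Then*
$$\bar F_l(n,m)=\nu\sigma_n\sigma_mG\Big(\frac{\hat k(n,m)}{\sigma_n\sigma_m}\Big)+O(\eta^2),\qquad F_l(n,m)-\bar F_l(n,m)=\frac1{2\pi}+O(\eta).\tag{22}$$
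*Moreover, $\|u_1(n)\|_{2r}\le C\sqrt r$ for all integers $1\le r\le1/(8\eta)$.*

**Proof** Put $\hat\Sigma=\Sigma_l/(D\tau_l)$, $U=w^T\hat\Sigma w$ and $\xi_n=w^Tz^l(n)/\sqrt{D\tau_l}$, with $w=w_1$. Then $u_1(n)=\xi_n/\sqrt U$, and $\xi$ is Gaussian with covariance $\hat k$.

The eigenvalues $\mu_i$ of $\hat\Sigma$ satisfy $\sum\mu_i=1$ and $\sum\mu_i^2=\langle\!\langle\hat k^2\rangle\!\rangle\le\eta^2$. So $\|U-1\|_4\le C\eta$ by (21). Since $\mu_i\le\eta$, concavity of the logarithm gives, for $s\ge0$,
$$\mathbb Ee^{-sU}=\prod_i(1+2s\mu_i)^{-1/2}\le(1+2s\eta)^{-1/(2\eta)} .$$
Integrating against $s^{j-1}/(j-1)!$ shows that
$$\mathbb EU^{-j}\le\prod_{i=1}^j(1-2\eta i)^{-1}\le2^j\qquad(j\le1/(4\eta)).$$
Hölder's inequality now gives the stated moment bound.

Let $\Phi(w)=\phi(\xi_n)\phi(\xi_m)$. Then
$$F_l(n,m)=\mathbb E[\Phi/U]=\mathbb E\Phi-\mathbb E[\Phi\,(U-1)]+\mathbb E[\Phi\,(U-1)^2/U].$$
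The last term is at most $\|\Phi\|_4\|U-1\|_4^2\|U^{-1}\|_4=O(\eta^2)$. By (2),
$$\mathbb E\Phi=\sigma_n\sigma_m\Big\{\frac1{2\pi}+\nu G\Big(\frac{\hat k(n,m)}{\sigma_n\sigma_m}\Big)\Big\}.\tag{23}$$

For the middle term, differentiating the Gaussian density gives
$$\mathbb E[\Phi\,(U-1)]=2\,\frac{d}{ds}\,\mathbb E\Phi\big((I+s\hat\Sigma)^{1/2}w\big)\Big|_{s=0}.$$
Under this change, the covariance of $\xi_i$ and $\xi_j$ moves at the rate $\langle\hat k(i,\cdot)\hat k(j,\cdot)\rangle=O(\eta^2)$. The right side of (23) is Lipschitz in the covariance entries while the variances lie in $[1/2,2]$. So the middle term is also $O(\eta^2)$, and $F_l(n,m)$ equals (23) up to $O(\eta^2)$.

By (20), the term of (23) that contains $G$ equals $\hat k/4+O(\hat k^2)$. Its row means are $O(\eta^2)$, because $\hat k$ has zero row means. Also $\langle\sigma\rangle=1+O(\eta^2)$, because $\langle\sigma^2\rangle=1$. Therefore $F_l-\bar F_l=(\sigma_n+\sigma_m-1)/(2\pi)+O(\eta^2)$. Since $(\sigma_n-1)(\sigma_m-1)=O(\eta^2)$, both formulas in (22) follow. ∎

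### B.2. The batch stays spread

Let $k_l=K_l/t_l$, and let $A\ge1$ be an absolute constant to be chosen. Let $T'$ be the first $l$ at which one of the inequalities
$$|k_l(n,n)-1|\le A\varepsilon,\qquad\langle k_l(n,\cdot)^2\rangle\le A^2\varepsilon^2,\qquad Q_l(n,n)\le4t_l\tag{24}$$
fails for some $n$. We choose $c_0$ after $A$, so that $A^2c_0$ is smaller than a suitable absolute constant. For $l<T'$, Lemma 15 then applies with $\eta=3A\varepsilon$, and $\eta^2\le\varepsilon/\ell$. The other constants in this subsection do not depend on $A$.

*Fluctuations.* Let $d_l=1[l<T'](Q_{l+1}-Q_l-F_l)$. Take $r=\lceil4\ell\rceil$, which is at most $1/(8\eta)$. Write $\phi_n=(\phi(u_k(n)))_k$. For $l<T'$,
$$Dd_l(n,m)=h^l(n)^TW\phi_m+h^l(m)^TW\phi_n+\phi_n^T(W^TW-I)\phi_m+\big(\phi_n^T\phi_m-DF_l(n,m)\big).$$
By Lemma 15, $\|\phi_n\|^2/D$ has conditional $L^r$ norm at most $Cr$. We estimate the terms as follows.

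- The first two are Gaussian given $W^{l,1}$. By (24), their $L^r$ norms are at most $Cr\sqrt{t_lD}$.
- The third is a sum over the $D$ rows of $W$. The summands are centered and independent given $W^{l,1}$, with $L^r$ norms at most $Cr^2$.
- The fourth is a sum of $D$ independent centered terms with $L^r$ norms at most $Cr$.

Thus (21) gives $\|d_l(n,m)\|_r\le Cr^{5/2}\sqrt{t_l/D}$. For $M_l=\sum_{j<l}d_j/t_{j+1}$, a second use of (21) gives
$$\|M_l(n,m)\|_r\le C\ell^{7/2}/\sqrt D\le C\varepsilon/\ell\qquad(l\le L).$$
By Markov's inequality, each entry exceeds $e$ times this bound with probability at most $e^{-4\ell}$. A union bound over $N^2L$ entries gives an event $\mathcal G$, of probability at least $1-D^{-4}$, on which
$$|M_l(n,m)|\le C\varepsilon/\ell,\qquad\Big|\sum_{j<l}d_j(n,m)\Big|\le Ct_l\,\varepsilon/\ell\tag{25}$$
for all $n,m$ and $l\le L$. The second bound follows from the first by summation by parts. Both remain true after double centering, with larger constants.

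*Drift.* Work on $\mathcal G$. For $l<\min\{T',L\}$,
$$k_{l+1}=(1-\omega_l)k_l+\omega_l\bar F_l/\nu+\bar M_{l+1}-\bar M_l .\tag{26}$$
We derive four estimates, each valid for $l\le\min\{T',L\}$.

First, the diagonal of $\bar F_j$ has mean $\nu+O(\varepsilon/\ell)$ for $j<l$, by (22). So (25) gives
$$\tau_l/t_l=1+O(\varepsilon/\ell).\tag{27}$$

Second, (22) and (27) give $\bar F_j(n,n)/\nu=k_j(n,n)+O(\varepsilon/\ell)$. Summing (26) shows that $|k_l(n,n)-1|\le C\varepsilon$.

Third, (22) and the Lipschitz bound on $G$ give $\bar F_j/\nu=G(k_j)+O(A\varepsilon|k_j|+\varepsilon/\ell)$ in each entry. Hence $\tilde k_j=k_j-\bar M_j$ satisfies
$$\tilde k_{j+1}=(1-\omega_j)\tilde k_j+\omega_jG(\tilde k_j)+\omega_j\,O\big(A\varepsilon|\tilde k_j|+\varepsilon/\ell\big).\tag{28}$$
Since $|G(\rho)|\le|\rho|$ and $A\varepsilon\ell\le1$, Gronwall's inequality yields $|k_l(n,m)|\le C(|k_0(n,m)|+\varepsilon)$. Therefore $\langle k_l(n,\cdot)^2\rangle\le C^2\varepsilon^2$.

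Fourth, $Q_0=K_0$, so (22) and (25) give
$$Q_l=K_l+\frac l{2\pi}+O(A\varepsilon t_l).\tag{29}$$
Since $l/(2\pi)\le t_l/2$, this implies $Q_l(n,n)\le4t_l$.

Choose $A$ larger than the constants in the second and third estimates. Then (24) holds at $l=\min\{T',L\}$. Hence $T'>L$ on $\mathcal G$. From now on, $A$ and $c_0$ are fixed.

### B.3. Proof of Theorem 6(i)

Since $2t_l=l+2-l/\pi$, recurrence (6) is equivalent to
$$\rho_{l+1}=(1-\omega_l)\rho_l+\omega_lG(\rho_l),\qquad \hat c_l=\frac{t_l\rho_l+l/(2\pi)}{1+l/2}.\tag{30}$$
Suppose $\rho_0\le1-\delta$. The sign of $\rho_l$ is constant, and (20) gives by induction
$$|\rho_{l+1}|\le(1-\beta\delta\omega_l)|\rho_l| .$$
So $|\rho_l|\le Ct_l^{-\beta\delta}$. In particular, $|\rho_l|\le1/4$ from some index $l_\delta$ on, where $l_\delta$ depends only on $\delta$.

On $\mathcal G$, let $E_l=|\tilde k_l(n,m)-\rho_l|$. We have $E_0\le C\varepsilon$, and (28) gives $E_{l+1}\le(1+\omega_l/2)E_l+C\varepsilon\omega_l$. Thus $E_l\le C_\delta\varepsilon$ for $l\le l_\delta$.

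If $l\ge l_\delta$ and $E_l\le1/4$, both arguments of $G$ are at most $1/2$. In that case,
$$E_{l+1}\le(1-0.02\,\omega_l)E_l+C\varepsilon\omega_l .$$
By induction, $E_l\le\max\{C_\delta,50C\}\,\varepsilon$ for all $l\le L$, provided that this bound is at most $1/4$. If it is larger, the claim on the cosines is trivial after enlarging $C_\delta$.

By (24), (25) and (29),
$$Q_l(n,m)=(1+l/2)(\hat c_l+O_\delta(\varepsilon)),\qquad Q_l(n,n)=(1+l/2)(1+O(\varepsilon)).$$
This proves the bound on the cosines.

For the limit, write $\rho_{l+1}=\rho_l\{1-\beta\omega_l+O(\omega_l|\rho_l|)\}$. These factors are at least $1-\omega_l>0$, and $\sum_l\omega_l|\rho_l|<\infty$. Since $\omega_l=1/(l+1+1/\nu)$, the sequence $l^\beta\rho_l$ converges to a limit with the sign of $\rho_0$. Finally, $\hat c_l-1/\pi=(2t_l\rho_l-2/\pi)/(l+2)$. ∎

### B.4. Proof of Theorem 6(ii)

For balanced classes, $\Delta_l=\langle yz^l\rangle$. Write $yy'$ for the matrix with entries $y(n)y(m)$, and put $B_l=\|\Delta_l\|^2/D=\langle\!\langle yy'K_l\rangle\!\rangle$, with entrywise products. Then $B_l\le\tau_l$ and
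$$\mathbb E_lB_{l+1}=B_l+\langle\!\langle yy'\bar F_l\rangle\!\rangle .$$
On $\mathcal G$, (20), (22) and (24) give
$$\langle\!\langle yy'\bar F_l\rangle\!\rangle=\frac{B_l}{4\tau_l}+O(\varepsilon^2),\qquad \frac{B_l}{\tau_l}=O(\varepsilon).$$
With (27), this also gives $B_l/\tau_l=B_l/t_l+O(\varepsilon^2)$ on $\mathcal G$.

The complement of $\mathcal G$ contributes $O(\varepsilon^2)$ to each expectation. Indeed, $\langle\!\langle yy'\bar F_l\rangle\!\rangle$ and $B_l/\tau_l$ lie in $[0,1]$, and $\mathbb E[\tau_l/t_l;\mathcal G^c]\le CD^{-2}$ by Lemma 13.

Consequently $\mathbb EB_{l+1}=(1+1/(4t_l))\mathbb EB_l+O(\varepsilon^2)$. Equivalently,
$$\frac{\mathbb EB_{l+1}}{t_{l+1}}=(1-\beta\omega_l)\frac{\mathbb EB_l}{t_l}+\omega_l\,O(\varepsilon^2).$$
The contraction keeps the accumulated error of order $\varepsilon^2$, so
$$\frac{\mathbb EB_L}{t_L}=P_LR_0+O(\varepsilon^2),\qquad \mathbb E\frac{B_L}{\tau_L}=P_LR_0+O(\varepsilon^2).\tag{31}$$
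Since $\mathbb E\tau_L=t_L(1+O(\varepsilon))$ and $R_0\le\varepsilon$, formula (7) follows. ∎

### B.5. Proof of Theorem 9 with $\kappa=\beta$

Apply Lemma 14 with $\nu=\nu_*$ and $\delta=1/\ell$. By (27) and the smallness of $c_0$, we have $T>L$ on $\mathcal G$. For $\|v_0\|=1$ and $v=v_L1[T>L]$, the bound (18) is at most $Ct_L^\beta+D^{-3}$. ∎

## Appendix C. Proof of Corollaries 3, 10 and 11

**Corollary 3.** By (11), the mean of $q^L(n,n)$ over the batch is $D(1+L/2)$. This also bounds $\mathbb E\operatorname{tr}\Sigma_L$. Since $\Delta_L$ is a fixed linear combination of the features, (4) gives the bound on $R_L$.

For the angles, (4) gives
$$q^L(n,n)\sin^2\angle^L(n,m)=\min_s\mathbb E\|h^L(n)-s\,h^L(m)\|^2\ge c\sqrt{L+1}\,\|x(n)\|^2\sin^2\angle(x(n),x(m)).$$
By Markov's inequality, $q^L(n,n)\le D(1+L/2)/\delta$ for all but $\delta N$ indices $n$. This proves (5). ∎

**Corollary 10.** Let $f=v^Tz^L-v_0^Tx$. An example with input margin at least $\gamma$ can be misclassified only if $|f|\ge\gamma$. So (8) and Markov's inequality give (9).

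With probability at least $1-\delta$, we also have $\langle f^2\rangle\le p_+p_-\xi^2$. Let $f_\pm$ be the root mean squares of $f$ on the two classes. The Cauchy–Schwarz inequality gives
$$f_++f_-\le\sqrt{\langle f^2\rangle/(p_+p_-)}\le\xi .$$
Each class mean and each class standard deviation of the output changes by at most $f_\pm$. Hence $d_B$ and $d_W$ each change by at most $\xi$. ∎

**Corollary 11.** Let $v_0$ attain $\mathcal E_0$, and take $v$ from Theorem 9. Since $\lambda\ge1$ and $\tau_0=1$,
$$\mathbb E\,\mathcal E_L\le2\langle(y-v_0^Tx)^2\rangle+C\lambda(L+1)^\beta\|v_0\|^2\le C(L+1)^\beta\mathcal E_0 .$$
Conversely,
$$\mathcal E_L\ge\min_v\{1-2v^T\Delta_L+\lambda\tau_L\|v\|^2\}=1-\frac{DB_L}{\lambda\tau_L}.$$
Now use (31) and $DR_0=\|\Delta_0\|^2$. ∎

## Appendix D. Proof of Proposition 8

Let $g$ be the map $\theta_l\mapsto\theta_{l+1}$ in (3), with $\chi\in\{1,1/2\}$. The function $\psi$ is decreasing, and $\cos\theta<\psi(\theta)<1$ on $(0,\pi]$. So $g$ is increasing and $0<g(\theta)<\theta$. All trajectories therefore tend to zero, and they lie between those started at $\delta$ and at $\pi$.

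The identity
$$2\sin^2(g(\theta)/2)=1-\cos\theta-\frac\chi\pi(\sin\theta-\theta\cos\theta)$$
shows that $g$ extends analytically near $0$, with $g(\theta)=\theta-\chi\theta^2/(3\pi)+O(\theta^3)$. In the variable $s=1/\theta$, the map becomes
$$s\mapsto s+\frac{\chi}{3\pi}+H(1/s),$$
where $H$ is analytic and $H(0)=0$. The two extreme trajectories thus grow linearly in $l$. Between them the derivative is $1+O(l^{-2})$, so their difference stays bounded.

It follows that $1-\cos\theta_L(n,m)=\vartheta_L(1+O_\delta(1/L))$ for all $n\ne m$, with a common factor $\vartheta_L>0$. Since $\sum_{n\ne m}y(n)y(m)=-N$,
$$R_L=\frac{-\langle\!\langle yy'(1-\cos\theta_L)\rangle\!\rangle}{\langle\!\langle1-\cos\theta_L\rangle\!\rangle}=\frac1{N-1}+O_\delta(1/L).\qquad∎$$
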